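# The Memory Cost of Arrival Order in Streaming Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass Lipschitz regression with bounded responses on a space of metric-measure dimension $d$, when an i.i.d. sample of unknown size $n$ arrives in an order that may depend on the responses. In the order of sampling, $\tilde{\mathcal O}(n^{d/(2+d)})$ bits suffice for the minimax rate $n^{-2/(2+d)}$. We prove that sorting the sample by response raises the requirement to $\Omega(n^{d/(1+d)})$ bits, and that $\mathcal O(n^{d/(2+d)})$ bits then give at best the rate $n^{-2/(3+d)}$. These are two points on a tradeoff that is matched, up to constants, by a randomized learner who knows the input distribution. We also give a deterministic regression tree that knows neither $d$ nor the input distribution and attains the minimax rate in every order. It stores $\mathcal O(n^{d/(1+d)})$ points and numbers, and takes time $\mathcal O(\log n)$ per update.

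## 1 Introduction

A regression tree replaces $n$ observations by one average per cell. Kpotufe and Orabona [9] showed that such a summary can be grown in one pass over a metric space of unknown dimension $d$. Their partition has $\mathcal O(n^{d/(2+d)})$ cells, is updated in time $\mathcal O(\log n)$, and yields the minimax rate $n^{-2/(2+d)}$ up to a logarithm. Their bound on the in-sample error holds for every sequence of inputs, and they suggest that the approach should carry over to more adversarial settings.

We determine how far such guarantees carry over against a mild adversary, who cannot add, remove or alter an observation and only chooses the order of arrival. A batch estimator would not notice this adversary. Orders that depend on the response are also common: tables are stored sorted or grouped by outcome, and lifetimes are reported shortest first.

One might expect order to cost little, since a histogram does not depend on it. But when $n$ is unknown, the histogram must be refined as the data arrive, and each cell misses the observations read before its creation. In random order, missing half of them is harmless. If the order depends on the responses, missing a fraction $\theta$ can bias the average by $\theta$. A cell of width $\epsilon$ is used when it holds about $\epsilon^{-2}$ points, so it can afford to miss only $\epsilon^{-1}$. Cells of this width must then exist at time $\epsilon^{-(1+d)}$, long before their use at time $\epsilon^{-(2+d)}$.

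We show that no algorithm, tree-based or not, avoids the memory cost of this early refinement, and that paying it suffices.

### 1.1 Technical Overview of Results

The memory needed for the minimax rate is summarized below.

| Order of arrival | $n$ known in advance | Bits |
|---|---|---|
| Depends on the inputs only | no | $\tilde{\mathcal O}(n^{d/(2+d)})$ |
| Arbitrary | yes | $\tilde{\mathcal O}(n^{d/(2+d)})$ |
| Sorted by response, or arbitrary | no | $\Theta(n^{d/(1+d)})$ |

More generally, in the setting of the last row and for $0<\gamma\le d/(1+d)$, the best rate with $\mathcal O(n^\gamma)$ bits is $n^{-2\gamma/(d+\gamma)}$. At $\gamma=d/(2+d)$, the size of the partition in [9], sorting costs exactly one dimension.

The lower-bound applies to randomized learners, and it constrains their memory only on samples whose regression function is zero. As in [9], a single distribution forces it for infinitely many $n$, up to an arbitrarily slowly vanishing factor. The tradeoff also extends to every Hölder order on the cube with uniform inputs.

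For the upper-bound in an unknown metric space there is a further difficulty. The cells must be built from the data, so the adversary influences their shapes after seeing the noise. We use soft cells whose past contents never need revision, and control the noise over all their possible shapes at once.

### 1.2 Related Work

The closest work is [9]; see [4] for sequential bandwidth tuning in Euclidean space. The procedure of [9] retains its inputs to answer queries, so our comparisons concern the size of its partition. Zhu and Lafferty [16] determine the storage needed to describe a nonparametric estimate. Zhang and Simon [15] give a one-pass estimator over Sobolev ellipsoids whose memory, in i.i.d. order, is within logarithms of the description length. For our class the description length is $n^{d/(2+d)}$, which our lower-bound exceeds polynomially.

Gaps between random and adversarial order are classical for quantiles [5, 13]. Chang and Kannan [3] learn mixtures from i.i.d. samples read in arbitrary order. The gap found here is different in that it disappears when the length of the stream is known. Online regression with adversarial responses [11] and memory-bounded prediction with experts [14] concern regret rather than estimation from a sample.

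We borrow the search structure of [10], splitting by occupancy [7], carving by successive balls [2], a local choice of scale in the spirit of [8], and randomized counting [12]. Combining hard instances for many sample sizes into one distribution follows [6, 9].

## 2 Preliminaries

### 2.1 Notions of metric dimension

Let $(\mathcal X,\rho)$ have diameter at most 1, and let $\mu$ be a Borel probability measure on it. Balls are closed.

**Definition 1.** The space has *metric-measure dimension* $d>0$ if, for some constants $c_\mu,C_\mu>0$, we have $c_\mu r^d\le\mu(B(x,r))\le C_\mu r^d$ for all $x\in\mathcal X$ and $0<r\le1$.

We assume this throughout. Since $C_\mu\ge1$, the upper inequality also holds for $r>1$. A set is *$r$-separated* if its pairwise distances exceed $r$.

**Lemma 1.** *Let $0<r\le 1$ and $R\ge r$. An $r$-separated subset of a ball of radius $R$ has at most $(C_\mu/c_\mu)(4R/r)^d$ points. A maximal $r$-separated subset of $\mathcal X$ is an $r$-cover and has at least $r^{-d}/C_\mu$ points.*

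*Proof.* In the first case, the balls of radius $r/2$ around the points are disjoint and lie in a ball of radius $2R$. In the second, the balls of radius $r$ cover $\mathcal X$ by maximality. Compare masses. ∎

### 2.2 Problem Setup

Fix $\lambda>0$. Let $\mathcal D$ be the set of laws of $(X,Y)$ such that $X\sim\mu$, $Y\in[-1,1]$, and $f(x)=\mathbb E[Y\mid X=x]$ is $\lambda$-Lipschitz. As in [9], the law of the noise may depend on $x$.

**Orders.** An i.i.d. sample $(x_i,Y_i)_{i\le n}$ from $P\in\mathcal D$ is permuted and then read once. An *order* is any rule, possibly randomized, that selects the permutation from the sample without seeing the learner's randomness. The *sorted* order lists responses from largest to smallest and breaks ties by index.

**Learners.** A learner has a random seed and a state, which is a finite binary string, initially empty. Its state after $t$ points is a measurable function of $t$, the seed, the previous state and the current point. Its estimate $f_n\in L_2(\mu)$ is a measurable function of $n$, the seed and the final state.

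These functions may depend on $(\mathcal X,\rho,\mu)$, on $\lambda$, and on a known bound $N\ge n$. The updates do not depend on $n$ itself. Unless stated otherwise, $N=\infty$.

**Risk and space.** The risk is $\mathbb E\|f_n-f\|^2$, in the norm of $L_2(\mu)$. A learner *has space* $S(\cdot)\ge1$ if, for every $s\le N$, every $P\in\mathcal D$ and every order, all its states on a sample of size $s$ have at most $S(s)$ bits with probability at least $9/10$. We add "on sorted samples" when this is required only for the sorted order.

Constants $c,C>0$ may depend on $d,c_\mu,C_\mu,\lambda$ and the parameter $a$ below.

### 2.3 Algorithm

The procedure has a parameter $a\ge1$, and $a=1$ gives the minimax rate. Level $k\ge0$ has width $\epsilon_k=2^{-k}$ and a list of centers $Z_k=(z_1,z_2,\dots)$, in order of creation. Each center $z$ stores numbers $\mathrm{cnt}(z)$, $W(z)$ and $A(z)$, initially zero.

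Let $\psi(u)=\min\{1,(2-u)_+\}$, and let $\lfloor\cdot\rfloor_k$ round down to a multiple of $\epsilon_k$. At level $k$, set $\Phi_0=0$ and

$$\Phi_j(x)=\max_{i\le j}\psi\big(\rho(x,z_i)/\epsilon_k\big),\qquad w_{z_j}(x)=\lfloor\Phi_j(x)\rfloor_k-\lfloor\Phi_{j-1}(x)\rfloor_k .$$

Thus a center takes only the weight that older centers have left. The weights are nonnegative and sum to at most 1, and $w_z$ vanishes outside $B(z,2\epsilon_k)$.

> **Algorithm 1.** *Early-splitting regression tree.*
>
> **Update.** On receiving $(x,Y)$, do the following for $k=0,1,2,\dots$
>
> 1. If level $k$ is closed, stop.
> 2. If no center of $Z_k$ is within $\epsilon_k$ of $x$, append a center $z$ with $\rho(z,x)\le\epsilon_k/2$. For $k\ge1$, its parent is the center charged with $x$ at level $k-1$.
> 3. If $|Z_k|>N\epsilon_k^{1+a}$, erase and permanently close all levels $\ge k$, and stop.
> 4. For each $z\in Z_k$ within $2\epsilon_k$ of $x$, add $w_z(x)$ to $W(z)$ and $w_z(x)\lfloor Y\rfloor_k$ to $A(z)$.
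> 5. Charge $x$ to the oldest $z\in Z_k$ within $\epsilon_k$ of it, by incrementing $\mathrm{cnt}(z)$. If now $\mathrm{cnt}(z)\le\epsilon_k^{-a}$, stop.
>
> **Query.** Let $L_k(x)=Z_k\cap B(x,3\epsilon_k)$. Let $W_k(x)$ and $A_k(x)$ be the sums of $W(z)$ and $A(z)$ over $L_k(x)$. Return $A_k(x)/W_k(x)$ for the largest $k$ with $W_k(x)\ge\epsilon_k^{-1-a}$, or 0 if there is no such $k$.

With the choice $z=x$ in step 2, the algorithm uses only distances between points it has been given. To measure memory in bits, we instead take $z$ from a fixed $\epsilon_k/2$-cover of size at most $C\epsilon_k^{-d}$. The analysis covers both choices.

## 3 Discussion of Results

### 3.1 Time and space complexity

**Lemma 2.** *After any $t\ge2$ points, Algorithm 1 holds at most*

$$C\min\{t^{d/(d+a)},\,N^{d/(d+1+a)}\}$$

*centers. An update or query takes $\mathcal O(\log t)$ distance evaluations and arithmetic operations, with any erasure charged to the corresponding insertion. With centers taken from fixed covers, each center occupies $\mathcal O(\log t)$ bits.*

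*Proof.* The list $Z_k$ is $\epsilon_k/2$-separated. By Lemma 1, there are constants $C_1$ and $J\in\mathbb N$ such that

$$|Z_k|\le C_1\epsilon_k^{-d},\qquad |Z_k\cap B(x,7\epsilon_k)|\le J\quad\text{for all }x. \tag{1}$$

A center of level $k+1$ is within $5\epsilon_k/4$ of its parent, so each center has at most $J$ children. A level-$k$ parent has count above $\epsilon_k^{-a}$, and the counts of a level sum to at most $t$. Hence $|Z_{k+1}|\le Jt\epsilon_k^a$, and the depth is at most $1+\log_2t$. Step 3 ensures $|Z_k|\le N\epsilon_k^{1+a}$. The size bound now follows from

$$\sum_{k\ge0}\min\{\epsilon_k^{-d},T\epsilon_k^b\}\le CT^{d/(d+b)}\qquad(T\ge1,\ b\in\{a,1+a\}).$$

The parent of a member of $L_{k+1}(x)$ is within $3\epsilon_k/2+5\epsilon_k/4$ of $x$, so it lies in $L_k(x)$. Thus $L_{k+1}(x)$ is found by inspecting at most $J^2$ children. These lists contain all centers needed for an update or query.

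Finally, the numbers stored at level $k$ are multiples of $\epsilon_k^2$ of magnitude at most $t$, and a point of the cover has an index of $\mathcal O(k+1)$ bits. ∎

### 3.2 Convergence rates

The procedure of [9] can have constant in-sample error on sorted data (Section 6.4). Algorithm 1 remains accurate even when the order is chosen with knowledge of the query.

**Theorem 1.** *Let $f_n^\pi$ be the output of Algorithm 1 when the sample is permuted by $\pi$. For every $P\in\mathcal D$, $n\le N$ and $x\in\mathcal X$,*

$$\mathbb E\max_\pi|f_n^\pi(x)-f(x)|^2\le Cn^{-2/(d+1+a)} .$$

Integrating over $x$ bounds the risk. For $a=1$, the minimax rate is attained with $\mathcal O(n^{d/(1+d)})$ centers, or with $\mathcal O(n^{d/(2+d)})$ centers if $N=n$. The smaller number also suffices when the order ignores the responses.

**Proposition 1.** *Run Algorithm 1 with $a=2$, $N=\infty$, and the query threshold changed to $\epsilon_k^{-2}$. It holds $\mathcal O(n^{d/(2+d)})$ centers. For $P\in\mathcal D$ and any order depending only on $x_1,\dots,x_n$, its risk is at most $Cn^{-2/(2+d)}$.*

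Randomization and knowledge of $\mu$ remove the logarithm in the number of bits.

**Theorem 2.** *For each $a\ge1$, there is a randomized learner, depending on $(\mathcal X,\rho,\mu)$, with space $Cn^{d/(d+a)}$ and risk at most $Cn^{-2/(d+1+a)}$ for every $n$, every $P\in\mathcal D$ and every order.*

### 3.3 Lower-bounds

Our main inequality relates the memory used on a short sample to the error made on a long one.

**Theorem 3.** *Let $1\le s\le n\le N$ and $S\ge1$. Suppose that, for every $Q\in\mathcal D$ with regression function zero, a learner stays within $S$ bits with probability at least $9/10$ on a sorted sample of size $s$ from $Q$. Then there is $P\in\mathcal D$ such that, on a sorted sample of size $n$ from $P$,*

$$\Pr\Big(\|f_n-f\|^2\ge c\min\big\{S^{-2/d},\,(s/n)^2\big\}\Big)\ge\frac12 .$$

*The statement also holds within the laws having $Y\in\{-1,1\}$, if the hypothesis is made for every order and the conclusion is for some order.*

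**Corollary 1.**

1. *Let $a\ge1$. Suppose that, on sorted samples, a learner has space $S(\cdot)$ and risk at most $C_0n^{-2/(d+1+a)}$ for all $P\in\mathcal D$ and $n\le N$. Then, with $c$ depending also on $C_0$,*
$$S(s)\ge c\min\{s^{d/(d+a)},\,N^{d/(d+1+a)}\}\qquad\text{for all }s\le N .$$
2. *Let $N=\infty$ and $0<\gamma\le d/(1+d)$. The optimal rate over $\mathcal D$ for learners with space $\mathcal O(n^\gamma)$ is $n^{-2\gamma/(d+\gamma)}$, both for the sorted order and for arbitrary orders.*

Algorithm 1 is therefore within a logarithm of the optimal memory at every sample size and for every $N$. For the minimax rate, an advance bound on the sample size saves memory only if $N\ll n^{(2+d)/(1+d)}$.

The hard distribution need not change with the sample size.

**Theorem 4.** *Let $0<\gamma<1$, and let $\beta_n>0$ satisfy $\beta_n=o(n^{-2\gamma/(d+\gamma)})$. For every learner with space $\mathcal O(n^\gamma)$ on sorted samples, there is a single $P\in\mathcal D$ on whose sorted samples*

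$$\limsup_{n\to\infty}\ \mathbb E\|f_n-f\|^2/\beta_n=\infty .$$

Nor is the gap particular to Lipschitz functions.

**Theorem 5.** *Let $\mu$ be uniform on $[0,1]^d$. Replace the Lipschitz condition in $\mathcal D$ by a fixed positive bound on the Hölder norm of order $\beta>0$. For $0<\gamma\le d/(\beta+d)$, the optimal rate with space $\mathcal O(n^\gamma)$ is $n^{-2\beta\gamma/(d+\beta\gamma)}$, both for the sorted order and for arbitrary orders.*

The minimax rate $n^{-2\beta/(2\beta+d)}$ thus requires the memory exponent $d/(\beta+d)$, whereas describing the estimate requires only $d/(2\beta+d)$. In terms of memory, sorting halves the smoothness.

## 4 Analysis

We first bound the error of one level by a quantity that does not depend on the order, and deduce Theorem 1. Sections 4.3 and 4.4 can be read independently of this analysis.

### 4.1 Bounds on a Single Level

Fix a query $x$, a permutation, and a level $k$ that is never closed. Let $I_k$ index the sample points that reach level $k$. Using the final list of centers, put $K=\sum_{z\in L_k(x)}w_z$. Then $0\le K\le1$, and $K$ vanishes outside $B(x,5\epsilon_k)$.

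**Lemma 3.** *We have*

$$W_k(x)=\sum_{i\in I_k}K(x_i),\qquad A_k(x)=\sum_{i\in I_k}K(x_i)\lfloor Y_i\rfloor_k .$$

*If $i\in I_k$ and $x_i\in B(x,\epsilon_k)$, then $K(x_i)=1$. At most $J\epsilon_k^{-a}$ sample points in $B(x,5\epsilon_k)$ fail to reach level $k$.*

*Proof.* When $x_i$ is processed in step 4, some center lies within $\epsilon_k$ of it. Its weights therefore already sum to 1, and every later center gives it weight zero. Appending a center does not change older weight functions. This proves the two identities.

If $x_i\in B(x,\epsilon_k)$, every center giving it positive weight lies in $L_k(x)$, so $K(x_i)=1$.

No level $j\le k$ is ever closed. A point of $B(x,5\epsilon_k)$ that fails to reach level $k$ was therefore stopped in step 5 at a level $j<k$, by a center in $B(x,6\epsilon_j)$. There are at most $J$ such centers at level $j$, and each stops at most $\epsilon_j^{-a}$ points. Finally, $\sum_{j<k}2^{aj}\le2^{ak}$. ∎

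Let $\eta_i=Y_i-f(x_i)$, and let $q_k$ be the number of sample points in $B(x,5\epsilon_k)$. Define

$$H_k=\sup_{\zeta\in B(x,7\epsilon_k)^J}\Big|\sum_{i:\,x_i\in B(x,5\epsilon_k)}\eta_i\max_{l\le J}\psi\big(\rho(x_i,\zeta_l)/\epsilon_k\big)\Big| .$$

Neither $q_k$ nor $H_k$ depends on the order. The next lemma is proved by chaining in Section 6.1.

**Lemma 4.** $\mathbb E[H_k^2\mid x_1,\dots,x_n]\le Cq_k$.

**Lemma 5.** *For every permutation, if $W_k(x)\ge\epsilon_k^{-1-a}$, then*

$$\Big|\frac{A_k(x)}{W_k(x)}-f(x)\Big|\le R_k:=C\big(\epsilon_k+\epsilon_k^{1+a}H_k+\epsilon_k^{2+a}q_k\big).$$

*Proof.* The level is nonempty, so it was never closed. By Lemma 3, $A_k(x)-f(x)W_k(x)$ equals

$$\sum_{i\in I_k}K(x_i)\big(\lfloor Y_i\rfloor_k-Y_i+f(x_i)-f(x)\big)-\sum_{i\notin I_k}K(x_i)\eta_i+\sum_{i\le n}K(x_i)\eta_i .$$

In absolute value, the first sum is at most $(1+5\lambda)\epsilon_kW_k(x)$ and the second is at most $2J\epsilon_k^{-a}$.

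For the third, take $z_j\in L_k(x)$. Its weight vanishes outside $B(x,5\epsilon_k)$ and differs from $\Phi_j-\Phi_{j-1}$ by at most $\epsilon_k$. On this ball, only centers in $B(x,7\epsilon_k)$ affect $\Phi_j$ and $\Phi_{j-1}$. By (1), each of these two functions is there either zero or of the form appearing in $H_k$, with centers repeated if necessary. Hence

$$\Big|\sum_{i\le n} w_{z_j}(x_i)\eta_i\Big|\le2H_k+2\epsilon_kq_k.$$

Sum over the at most $J$ members of $L_k(x)$, and divide the three bounds by $W_k(x)$. ∎

### 4.2 Bound on $L_2$ Error

*Proof of Theorem 1.* Put $\Gamma=\max\{C_1,2(J+1)/c_\mu\}$. The error is always at most 2, so we may assume $n\ge\Gamma$. Let $k_*$ be the largest $k$ with $n\epsilon_k^{d+1+a}\ge\Gamma$, and write $\epsilon_*=\epsilon_{k_*}$. Then $\epsilon_*\le Cn^{-1/(d+1+a)}$.

For $k\le k_*$ we have $C_1\epsilon_k^{-d}\le n\epsilon_k^{1+a}\le N\epsilon_k^{1+a}$. By (1), none of these levels is closed, whatever the order.

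Let $\mathcal E$ be the event that $B(x,\epsilon_*)$ contains at least $(J+1)\epsilon_*^{-1-a}$ sample points. The number of such points is binomial, with mean at least twice this threshold. Chebyshev's inequality gives $\Pr(\mathcal E^c)\le2\epsilon_*^{1+a}\le2\epsilon_*^2$.

On $\mathcal E$, Lemma 3 gives $W_{k_*}(x)\ge\epsilon_*^{-1-a}$ for every permutation, so the query uses a level $k\ge k_*$. By Lemma 5,

$$\max_\pi|f_n^\pi(x)-f(x)|^2\le4\cdot\mathbf 1\{\mathcal E^c\}+\sum_{k\ge k_*}R_k^2 .$$

We have $\mathbb Eq_k\le Cn\epsilon_k^d$ and $\mathbb Eq_k^2\le C(n\epsilon_k^d+n^2\epsilon_k^{2d})$. For $k\ge k_*$, also $n\epsilon_k^{d+1+a}\le C$. Lemma 4 then yields

$$\mathbb ER_k^2\le C\big(\epsilon_k^2+n\epsilon_k^{d+2+2a}+n^2\epsilon_k^{2d+4+2a}\big)\le C(\epsilon_k^2+\epsilon_k^{1+a})\le C\epsilon_k^2 .$$

The sum over $k\ge k_*$ is at most $C\epsilon_*^2$. ∎

### 4.3 Removing the Logarithm in Space

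We use a randomized counter whose steps shrink as it fills, which reverses the schedule of Morris [12]. Fix $a>0$. At level $k$, let

$$G_j=\max\{1,\epsilon_k^{-a}j^{-2/3}\},\qquad v_j=G_1+\dots+G_j,\qquad v_0=0 .$$

A counter stores an index $j$, initially zero, and its *reading* is $v_j$. When fed $y\in[0,1]$, it increments $j$ with probability $y/G_{j+1}$.

**Lemma 6.** *Suppose each level $k\ge0$ has at most $C\epsilon_k^{-d}$ counters, and each point of a fixed stream of length $n$ feeds at most $C$ counters per level.*

1. *If a counter's inputs sum to $y$, its reading has mean $y$ and variance at most $4\epsilon_k^{-2a}+y$.*
2. *All counters can be encoded in one string whose maximum length during the stream has expectation at most $Cn^{d/(d+a)}$.*

*Proof.* The reading minus the sum of the inputs is a martingale. Its variance is at most the expected sum of the squared jumps of the reading. If $j$ is the final index, that sum is

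$$\sum_{i\le j}G_i^2\le\epsilon_k^{-2a}\sum_{i\ge1}i^{-4/3}+j\le4\epsilon_k^{-2a}+v_j .$$

This proves the first claim.

For the second, list all counters level by level. For each nonzero counter, write its index and its distance in the list from the previous nonzero counter (or from the start). Use a prefix code of length at most $1+2\log_2q$ for an integer $q\ge1$.

Let $m$ be the number of nonzero counters at level $k$. Their distances sum to at most $D_k\le C\epsilon_k^{-d}$, the number of counters in levels up to $k$. Let $U_k$ be $\epsilon_k^a$ times the sum of their readings. Since $\epsilon_k^av_j\ge j^{1/3}$, we have $m\le\min\{D_k,U_k\}$ and $\log j\le3\log(\epsilon_k^av_j)$. By concavity of the logarithm, a level with $m\ge1$ costs at most

$$Cm\Big(1+\log\frac{D_k}m+\log\frac{U_k}m\Big)\le C_\alpha\, m\Big(\frac{D_k}m\Big)^{1-\alpha}\Big(\frac{U_k}m\Big)^{\alpha}=C_\alpha D_k^{1-\alpha}U_k^\alpha$$

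bits, for any $\alpha\in(0,1)$. This bound is nondecreasing in time, and at the end $\mathbb EU_k\le Cn\epsilon_k^a$.

Write $\gamma=d/(d+a)$ and $\xi_k=n\epsilon_k^{d+a}$. By Jensen's inequality, the expected maximum cost of level $k$ is at most $C_\alpha n^\gamma\xi_k^{\alpha-\gamma}$. Take $\alpha=\gamma/2$ when $\xi_k\ge1$, and $\alpha=(1+\gamma)/2$ otherwise. Both resulting series are geometric, and their sum is at most $Cn^\gamma$. In particular, the string is almost surely finite. ∎

*Proof of Theorem 2.* At level $k$, take the Voronoi partition of a maximal $\epsilon_k$-separated set. It has at most $C\epsilon_k^{-d}$ cells. Each cell $E$ has diameter at most $2\epsilon_k$ and contains a ball of radius $\epsilon_k/2$, so $\mu(E)\ge c\epsilon_k^d$.

Give each cell a counter, and feed it $(1+Y)/2$ whenever $x\in E$. The order is independent of the seed, so Lemma 6 applies conditionally on the stream. Markov's inequality gives the space bound.

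At time $n$, choose $k$ with $\epsilon_k\le n^{-1/(d+1+a)}<2\epsilon_k$. On a cell $E$ with reading $v$, output $2v/(n\mu(E))-1$. The mean of this estimate is the $\mu$-average of $f$ on $E$, so its bias is at most $2\lambda\epsilon_k$.

The total input to the counter does not depend on the order, and its mean and variance are at most $n\mu(E)$. By Lemma 6, the variance of the estimate is at most

$$\frac{16\epsilon_k^{-2a}+8n\mu(E)}{(n\mu(E))^2}\le C\epsilon_k^2,$$

because $n\mu(E)\ge c\epsilon_k^{-1-a}$. ∎

### 4.4 Lower-bound

We put the fine structure of $f$ into a small fraction of the observations, namely those with the largest responses. Sorting delivers them first, and the rest of the stream reveals nothing more about that structure.

A learner could defend itself by recognizing this opening and allocating more memory. To prevent that, we pair each response with its negative. The same opening then begins a much shorter sample whose regression function is zero, and on that sample the learner must be economical.

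**Construction.** Given $S\ge1$, let $h=\frac12(30C_\mu S)^{-1/d}$, and let $Z$ be a maximal $2h$-separated set. By Lemma 1, $M=|Z|\ge(2h)^{-d}/C_\mu=30S$. For $\sigma\in\{-1,1\}^Z$, define

$$g_z(x)=\big(1-\rho(x,z)/h\big)_+,\qquad g_\sigma=\sum_{z\in Z}\sigma_zg_z .$$

The functions $g_z$ have disjoint supports, so $|g_\sigma|\le1$. If $g_z(x)>0$ and $g_{z'}(x')>0$ with $z\ne z'$, the triangle inequality gives $g_z(x)+g_{z'}(x')\le\rho(x,x')/h$. It follows that $g_\sigma$ is $1/h$-Lipschitz. Also $\|g_z\|^2\ge c_\mu(h/2)^d/4$, so

$$\tfrac M4\min_z\|g_z\|^2\ge c_0:=c_\mu/(16\cdot4^dC_\mu). \tag{2}$$

Given $u$ and $b>0$ with $u\pm b\in[-1,1]$, let $\nu_\sigma$ be the law with $X\sim\mu$ and

$$\Pr(Y=u\pm b\mid X=x)=\tfrac12\big(1\pm g_\sigma(x)\big).$$

Its regression function is $u+bg_\sigma$. In a sample from a mixture containing $\nu_\sigma$, call the points drawn from that component *tagged*. The *tagged-first* stream lists the tagged points in sorted order, followed by the other points in sorted order.

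**Lemma 7.** *Let $s\le n$, $0<\theta\le s/(20n)$ and $\theta'=n\theta/s$. Suppose that for each $\sigma$ there is a law $Q'_\sigma$ with the following property: on the tagged-first stream of $s$ points from $\theta'\nu_\sigma+(1-\theta')Q'_\sigma$, the learner stays within $S$ bits with probability at least $9/10$.*

*Let $P'$ be a law on $\mathcal X\times[-1,1]$ with marginal $\mu$ that does not depend on $\sigma$. Let $f_\sigma$ be the regression function of $P_\sigma=\theta\nu_\sigma+(1-\theta)P'$. For uniformly random $\sigma$, on the tagged-first stream of $n$ points from $P_\sigma$,*

$$\Pr\big(\|f_n-f_\sigma\|^2\ge c_0\theta^2b^2\big)\ge7/10 .$$

*Proof.* Let $T$ be the number of tagged points, and $\omega$ the state just after they are read.

*The state is short.* Given $\sigma$ and $T$, the law of $\omega$ is the same in the two experiments. In both, the learner has read $T$ sorted i.i.d. points from $\nu_\sigma$. The law of $T$ is $\mathrm{Bin}(n,\theta)$ in the long experiment and $\mathrm{Bin}(s,\theta')$ in the short one.

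The total variation distance between $\mathrm{Bin}(m,p)$ and $\mathrm{Poisson}(mp)$ is at most $p$ [1]. Since $n\theta=s\theta'$, the two laws of $T$ are within $\theta+\theta'\le1/10$ of each other. Hence, in the long experiment, $\omega$ has more than $S$ bits with probability at most $1/5$.

*Short states cannot identify the signs.* Write $f_\sigma=f_0+\theta bg_\sigma$, where $f_0$ does not depend on $\sigma$. Let $\hat\sigma_z$ be the sign of $\langle f_n-f_0,g_z\rangle$, with value $+1$ at zero. Bessel's inequality gives

$$\|f_n-f_\sigma\|^2\ge\theta^2b^2\sum_{z:\,\hat\sigma_z\ne\sigma_z}\|g_z\|^2 .$$

By (2), an error below $c_0\theta^2b^2$ requires fewer than $M/4$ wrong signs.

Condition on $T$, the untagged points and the seed. These are jointly independent of $\sigma$, and given them, $\hat\sigma$ is a function of $\omega$. States of at most $S$ bits therefore produce at most $2^{S+1}$ possible vectors $\hat\sigma$. By Hoeffding's inequality, each fixed vector is within Hamming distance $M/4$ of $\sigma$ with probability at most $e^{-M/8}$. The probability of a short state together with a small error is thus at most $2^{S+1}e^{-30S/8}\le1/10$.

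In total, a small error has probability at most $1/5+1/10$. ∎

*Proof of Theorem 3.* Let $\theta=\min\{\lambda h,s/(20n)\}$, $u=2/3$ and $b=1/3$. Let $P'=P_0$, the law with $X\sim\mu$ and $Y=0$. Then $P_\sigma\in\mathcal D$, because $\theta b/h\le\lambda$.

Let $\nu_\sigma^-$ be the image of $\nu_\sigma$ under $Y\mapsto-Y$. For the short experiment, use

$$Q_\sigma=\theta'\nu_\sigma+\theta'\nu_\sigma^-+(1-2\theta')P_0 . \tag{3}$$

Its regression function is zero. Under both $P_\sigma$ and $Q_\sigma$, the tagged points are exactly those with positive responses, so the tagged-first stream is the sorted stream. Lemma 7 applies, and its conclusion holds for at least one fixed $\sigma$. Finally, $\theta^2\ge c\min\{S^{-2/d},(s/n)^2\}$.

For binary responses, take $u=0$ and $b=1$, and let $Y$ be an independent fair sign under $P_0$. The law (3) again has regression function zero. The tagged-first arrangement is an admissible order, since the tags can be drawn from their conditional law given the sample. Apply Lemma 7 as before. ∎

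*Proof of Corollary 1.* For the first part, Theorem 3 gives

$$\tfrac c2\min\{S(s)^{-2/d},(s/n)^2\}\le C_0n^{-2/(d+1+a)}\qquad(s\le n\le N). \tag{4}$$

Take $n=\min\{N,\lfloor\kappa s^{(d+1+a)/(d+a)}\rfloor\}$. For any fixed $\kappa>0$, we have $n\ge s$ once $s$ exceeds a constant, and smaller $s$ are covered by $S(s)\ge1$. Moreover,

$$s/n\ge\kappa^{-(d+a)/(d+1+a)}\,n^{-1/(d+1+a)} .$$

If $\kappa$ is a small enough constant, the second term of the minimum is too large to satisfy (4). The first term must then satisfy it, so $S(s)\ge cn^{d/(d+1+a)}$, as claimed.

For the second part, apply Theorem 3 with $s=\lceil n^{d/(d+\gamma)}\rceil$, and Theorem 2 with $a=d/\gamma-d\ge1$. ∎

*Proof of Theorem 4.* We give each of a sequence of sample sizes its own pair of response values, with rarer pairs placed higher.

For each $n$, put $s=\lceil n^{d/(d+\gamma)}\rceil$, and let $S=C_0s^\gamma\ge1$ bound the learner's space at size $s$. Define $h$ from $S$ as above, and let $\theta(n)=\min\{\lambda h,s/(20n)\}$. Then $\theta(n)\asymp n^{-\gamma/(d+\gamma)}$. We can therefore choose $1=n_0<n_1<\cdots$ so that $\theta_k=\theta(n_k)$ satisfies

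$$\theta_k\le\frac{2^{-k}}{10n_{k-1}},\qquad \beta_{n_k}\le\frac{16^{-k}\theta_k^2}k\qquad(k\ge1). \tag{5}$$

Let $\nu^k_{\sigma^k}$ be the law constructed for $n_k$, with $b_k=4^{-k}$ and $u_k=1-2\cdot4^{-k}$. Its two responses are positive and lie below those of every later component. For $\sigma=(\sigma^k)_{k\ge1}$, set

$$P_\sigma=\sum_k\theta_k\nu^k_{\sigma^k}+\Big(1-\sum_k\theta_k\Big)P_0 ,$$

where $Y=0$ under $P_0$. The regression function has Lipschitz constant at most $\lambda\sum_k4^{-k}$, so $P_\sigma\in\mathcal D$.

Draw all signs independently and uniformly. Fix $k$, condition on $\sigma^j$ for $j\ne k$, and tag component $k$. The hypothesis of Lemma 7 holds through the laws (3). At size $n_k$, the sorted and tagged-first streams agree unless some point comes from a component $j>k$. By (5), this has probability at most $n_k\sum_{j>k}\theta_j\le1/10$. Hence, on the sorted stream and on average over $\sigma$,

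$$\Pr\big(\|f_{n_k}-f_\sigma\|^2\ge c_0k\beta_{n_k}\big)\ge6/10 .$$

The set of $\sigma$ for which the conditional probability is at least $1/4$ thus has measure at least $1/3$, for every $k$. By the reverse Fatou lemma, some $\sigma$ belongs to infinitely many of these sets. For this $\sigma$, the risk at $n_k$ is at least $c_0k\beta_{n_k}/4$ infinitely often. ∎

## 5 Conclusions

The rate, the logarithmic update time and the adaptation to dimension obtained in [9] can all be kept when the sample arrives in an arbitrary order. The size of the summary cannot. If the sample size is unknown, it must grow from about $n^{d/(2+d)}$ to $n^{d/(1+d)}$, already for data sorted by response.

We leave open whether a deterministic learner can avoid the factor $\log n$ in the number of bits.

## 6 Appendix

### 6.1 Proof of Lemma 4

Condition on the inputs. The $\eta_i$ are then independent and centered, and each lies in an interval of length 2. Let $F(\zeta)$ be the sum inside the definition of $H_k$, and put $\Delta(\zeta,\zeta')=\max_l\rho(\zeta_l,\zeta'_l)/\epsilon_k$.

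The coefficient of each $\eta_i$ lies in $[0,1]$ and is 1-Lipschitz in $\Delta$. By Hoeffding's lemma, $F(\zeta)$ is sub-Gaussian with variance proxy $q_k$, and $F(\zeta)-F(\zeta')$ is sub-Gaussian with proxy $q_k\Delta(\zeta,\zeta')^2$.

By Lemma 1, for each $m\ge0$ the set $B(x,7\epsilon_k)^J$ has a $2^{-m}$-cover in $\Delta$ of log-cardinality at most $C(m+1)$. Let $\zeta^{(m)}$ be a point of this cover nearest to $\zeta$. By continuity,

$$F(\zeta)=F(\zeta^{(0)})+\sum_{m\ge1}\big(F(\zeta^{(m)})-F(\zeta^{(m-1)})\big),$$

and $\Delta(\zeta^{(m)},\zeta^{(m-1)})\le3\cdot2^{-m}$. The largest absolute value among $L$ sub-Gaussian variables with proxy $v$ has $L_2$ norm at most $C\sqrt{v\log(2L)}$. Minkowski's inequality therefore bounds the conditional $L_2$ norm of $H_k$ by

$$C\sqrt{q_k}\sum_{m\ge0}2^{-m}\sqrt{m+1}\le C\sqrt{q_k}.\qquad∎$$

### 6.2 Proof of Proposition 1

The size bound is Lemma 2. Fix $x$, take $\Gamma$ as in Section 4.2, and assume $n\ge\Gamma$. Let $k_*$ be the largest $k$ with $n\epsilon_k^{d+2}\ge\Gamma$.

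By Chebyshev's inequality, $B(x,\epsilon_{k_*})$ holds at least $(J+1)\epsilon_{k_*}^{-2}$ sample points, except with probability at most $2\epsilon_{k_*}^2$. When it does, Lemma 3 shows that the query uses a level $k\ge k_*$.

Condition on the inputs and the permutation. This fixes $k$, $I_k$ and $K$, and leaves the $\eta_i$ independent and centered, with variance at most 1. The noise term $\sum_{i\in I_k}K(x_i)\eta_i/W_k(x)$ has variance at most $1/W_k(x)\le\epsilon_k^2$. The remaining error is at most $(1+5\lambda)\epsilon_k$. The mean squared error at $x$ is thus at most $C\epsilon_{k_*}^2\le Cn^{-2/(2+d)}$. ∎

### 6.3 Proof of Theorem 5

Give the cube the sup-norm metric. Constants may now depend on $\beta$, $\gamma$, the Hölder bound and the constant in the space bound.

*Lower-bound.* In Section 4.4, take $g_z(x)=g((x-z)/h)$. Here $g$ is a fixed smooth function with values in $[0,1]$, supported in the open unit ball and equal to 1 on the ball of radius $1/2$. The supports remain disjoint and (2) still holds, so Lemma 7 is unchanged.

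The Hölder norm of $g_\sigma$ is at most $Ch^{-\beta}$. We may therefore take $\theta=\min\{ch^\beta,s/(20n)\}$ in the proof of Theorem 3. This gives risk at least $c\min\{S^{-2\beta/d},(s/n)^2\}$ on sorted samples. Choose $s=\lceil n^{d/(d+\beta\gamma)}\rceil$.

*Upper-bound.* Put $a=d/\gamma-d\ge\beta$. On each dyadic cube $E$ of side $\epsilon_k$, take a basis of the polynomials of degree less than $\beta$ that is orthonormal for the uniform probability measure on $E$. Obtain these bases by rescaling a single one, so that all their elements are bounded by a constant $C_2$.

For each cube $E$ and basis element $\varphi$, keep two counters. When $x\in E$, feed them the positive and negative parts of $Y\varphi(x)/C_2$. Lemma 6 and Markov's inequality give space $\mathcal O(n^\gamma)$.

At time $n$, use a level with $\epsilon_k\asymp n^{-1/(d+a+\beta)}$. The difference of the two readings, multiplied by $C_2/(n\epsilon_k^d)$, is an unbiased estimate of the coefficient of $f$ on $\varphi$. As in the proof of Theorem 2, its variance in any order is at most

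$$C\,\frac{\epsilon_k^{-2a}+n\epsilon_k^d}{(n\epsilon_k^d)^2}\le C(\epsilon_k^{2\beta}+\epsilon_k^{a+\beta})\le C\epsilon_k^{2\beta}.$$

Output the piecewise polynomial with these coefficients. By Taylor's theorem, the squared approximation error is also at most $C\epsilon_k^{2\beta}$. The risk is therefore at most $Cn^{-2\beta/(d+a+\beta)}=Cn^{-2\beta\gamma/(d+\beta\gamma)}$. ∎

### 6.4 The procedure of [9] on sorted data

Let $\mathcal X=\{0,1\}^{\mathbb N}$ with the uniform measure and $\rho=2^{-\ell}$, where $\ell$ is the length of the common prefix. Here $d=1$. Let the responses be fair signs independent of the inputs, so that $f=0$ and the inputs remain i.i.d. after sorting.

Run Algorithm 1 of [9] with exact nearest neighbors and parameter $\hat C\ge2$. At time $t$ its binwidth is $t^{-1/3}$ and it has at most $2t^{1/3}$ centers, so it stays in its first phase. Take $n=\frac32\,8^k$.

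At time $8^k$ there are at most $2^k$ centers, so at least half of the cylinders of depth $k+1$ contain none. Every later input in one of these cylinders becomes, or is assigned to, a center created after time $8^k$. With probability tending to 1, all responses after that time equal $-1$, and so do the estimates at these centers. Such inputs form an expected fraction at least $\frac13\cdot\frac12$ of the sample. The expected in-sample squared error is therefore at least $1/6-o(1)$ as $k\to\infty$.
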